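# Obtuse Row Pavings after a Change of Variables: Two Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Briskman and Needell showed that the block Kaczmarz method for linear inequalities converges linearly when its blocks form an obtuse row paving. For a Gaussian $n\times d$ matrix, such a paving can only have blocks of logarithmic size. This paper asks when a linear change of variables makes a given partition of the rows obtuse. We show that the answer is governed by the number $N$ of pairs of rows that share a block, and that there are two sharp thresholds. Up to logarithmic factors in the block size, the threshold is $N=d^2/2$ for blocks smaller than $\sqrt d$, and $N=d^2/4$ for blocks between $\sqrt d$ and $d$. Below the threshold a change of variables with bounded condition number suffices, and above it none exists. We also find the asymptotic size of the smallest obtuse paving that a well-conditioned change of variables can produce.

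## 1. Introduction

The Kaczmarz method [9] solves a linear system by projecting onto one constraint at a time. Strohmer and Vershynin proved that it converges linearly when the rows are drawn at random [18], and Leventhal and Lewis did the same for inequalities [11]. Needell and Tropp analyzed projections onto blocks of equations [13]. Their rate depends on a partition of the rows into few well-conditioned blocks, called a row paving.

Briskman and Needell carried block projections over to inequalities [3]. In that setting a block step may move away from the feasible set, and their guarantee requires the paving to be *obtuse*. They left the construction of such pavings open. Later block methods avoid the issue by giving up the pseudoinverse [21, 22].

Obtuseness is a property of angles. Angles depend on the choice of coordinates, while the feasibility problem does not. We therefore ask whether a paving can be *made* obtuse by changing variables, and we answer this for Gaussian matrices.

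### 1.1. Model and Notation

We consider a system $Ax\le b$ with feasible set $S\neq\emptyset$, where $A$ is a real $n\times d$ matrix with rows $a_i$. Equality constraints need no angle condition, so we omit them. The matrix is *standardized* if its rows have unit norm, and *Gaussian* if its entries are independent standard normal variables. We write $L$ for a Hoffman constant of the standardized system, so that
$$\operatorname{dist}(x,S)\le L\,\|\max(Ax-b,0)\|_2\quad\text{for all }x.$$

Let $T$ be a partition of the rows into $m$ blocks, and let $A_\tau$ be the submatrix indexed by $\tau\in T$. Set
$$k=\max_{\tau\in T}|\tau|,\qquad N=\sum_{\tau\in T}\binom{|\tau|}{2}.$$

The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Matrices carry the trace inner product, and $\kappa$ denotes the condition number. For symmetric $B$, we write $B=B_+-B_-$ for its decomposition into positive and negative spectral parts. "With high probability" means with probability tending to one as $d\to\infty$.

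### 1.2. Block Kaczmarz for Inequalities

The method of [3] draws a block $\tau$ uniformly and finds the set $\sigma\subset\tau$ of inequalities that the iterate $x$ violates. It then moves to
$$z=x-A_\sigma^\dagger(A_\sigma x-b_\sigma).\tag{1.1}$$
The analysis in [3] needs the angle between $x-z$ and $s-z$ to be at least $\pi/2$ for feasible $s$. This is a sign condition on the rows.

**Definition 1.1.** A partition is an *obtuse paving* if $\langle a_i,a_j\rangle\le0$ whenever $i\ne j$ lie in the same block.

**Lemma 1.2.** *Let the rows of $A_\tau$ be linearly independent unit vectors. The following are equivalent.*

1. *The rows have pairwise nonpositive inner products.*
2. *For every $\sigma\subset\tau$, every $x$ violating all inequalities in $\sigma$, and every $s$ satisfying them, the point (1.1) obeys $\langle x-z,s-z\rangle\le0$.*

*In that case $\|A_\tau\|^2\le2$.*

*Proof.* The vectors $r=A_\sigma x-b_\sigma>0$ and $t=b_\sigma-A_\sigma s\ge0$ are arbitrary, and
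$$\langle x-z,s-z\rangle=-t^\top(A_\sigma A_\sigma^\top)^{-1}r.$$
So the second condition says that each $(A_\sigma A_\sigma^\top)^{-1}$ is entrywise nonnegative. Taking $|\sigma|=2$ gives the first condition.

The converse is the classical property of Stieltjes matrices. Write $A_\sigma A_\sigma^\top=I-B$ with $B\ge0$ entrywise. Positive definiteness and the Perron–Frobenius theorem give $\|B\|<1$. Hence the inverse $\sum_lB^l$ is nonnegative, and $\|I-B\|\le2$. ∎

For such a block and $s\in S$, the lemma gives
$$\|z-s\|_2^2\le\|x-s\|_2^2-\tfrac12\|A_\sigma x-b_\sigma\|_2^2.$$
Averaging over the blocks of an obtuse paving yields the rate of [3]:
$$\mathbb E\operatorname{dist}(x_j,S)^2\le\Big(1-\frac1{2mL^2}\Big)^j\operatorname{dist}(x_0,S)^2.\tag{1.2}$$

### 1.3. The Size of Obtuse Pavings

In view of (1.2), one wants few blocks. A tall standardized Gaussian matrix has ordinary pavings with $O((n/d)\log n)$ blocks [13]. Its obtuse pavings are far larger.

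**Proposition 1.3.** *If $A$ is Gaussian, then with probability tending to one as $n\to\infty$, every obtuse paving has at least $n/(2\log_2n+1)$ blocks.*

*Proof.* Condition on $j-1$ pairwise obtuse rows. Their inner products with a new row are jointly Gaussian with nonpositive correlations. By Slepian's inequality, they are all nonpositive with probability at most $2^{-(j-1)}$. The expected number of obtuse sets of size $s=\lceil2\log_2n+1\rceil$ is thus at most $\binom ns2^{-\binom s2}\le1/s!$. ∎

Substituting $x=M^{1/2}y$, with $M$ positive definite, replaces the rows by $M^{1/2}a_i$. Up to an isometry, every linear change of variables has this form.

**Definition 1.4.** A partition is *$M$-obtuse* if $a_i^\top Ma_j\le0$ whenever $i\ne j$ lie in the same block.

This property does not involve $b$, and it is unaffected by standardizing the rows.

### 1.4. Contribution

We locate the point at which a partition of a Gaussian matrix stops being $M$-obtuse for any $M$. For blocks of equal size $k$, the critical value of $k-1$ is asymptotic to $d^2/n$ when $n\gg d^{3/2}$, and to $d^2/(2n)$ when $d\ll n\ll d^{3/2}$. Here $\ll$ hides logarithmic factors. In the second range, making the blocks obtuse is asymptotically as hard as making them orthogonal. For well-conditioned $M$ and $n\ll d^2$, we also show that choosing the partition after seeing $A$ gains nothing to first order.

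The closest earlier results are the recent sharp thresholds for ellipsoid fitting [6, 10, 12]. There each random vector contributes one independent equation for $M$. Here each row appears in up to $k-1$ dependent constraints, and this dependence is what produces the second threshold.

### 1.5. Organization

Section 2 states and proves the main result, Theorem 2.1. Section 3 treats partitions that may depend on the matrix, and Section 4 reviews related work. The appendices prove two lemmas and the theorem of Section 3.

## 2. Analysis of Obtuse Pavings under a Change of Variables

Written in the original variables, the method reads as follows.

> **Algorithm 1: Block Kaczmarz Method in the Variables $y=M^{-1/2}x$**
>
> **Input:** $A$, $b$, a partition $T$, a positive definite matrix $M$, and a point $x_0$.
>
> For $j=1,2,\dots$:
> 1. Draw $\tau\in T$ uniformly, and set $\sigma=\{i\in\tau:\langle a_i,x_{j-1}\rangle>b_i\}$.
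> 2. Set $x_j=x_{j-1}-MA_\sigma^\top(A_\sigma MA_\sigma^\top)^{-1}(A_\sigma x_{j-1}-b_\sigma)$, or $x_j=x_{j-1}$ if $\sigma=\emptyset$.

Our main result says when a suitable $M$ exists.

**Theorem 2.1 (Two thresholds).** *There is an absolute constant $C_0$ with the following property. Fix $\varepsilon\in(0,1/2]$. Let $A$ be Gaussian, and let $T$ be a partition independent of $A$ with $k\le d/\log^{C_0}d$.*

**(i)** *Suppose that either*

- *(a) $k\le\sqrt d/\log^{C_0}d$ and $N\le(1-\varepsilon)d^2/2$, or*
- *(b) $N+n\le(1-\varepsilon)d^2/4$.*

*Then with high probability $T$ is $M$-obtuse for some $M\succ0$ with $\kappa(M)\le100/\varepsilon$. In case (b) one can arrange that $A_\tau MA_\tau^\top=\operatorname{tr}(M)I$ for every $\tau\in T$.*

**(ii)** *Suppose that either*

- *(a) $k\le\sqrt d/\log^{C_0}d$ and $N\ge(1+\varepsilon)d^2/2$, or*
- *(b) $n\le d^{3/2}/\log^{C_0}d$ and $N\ge(1+\varepsilon)d^2/4$.*

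*Then with high probability $T$ is not $M$-obtuse for any nonzero $M\succeq0$.*

**Remarks.**

**1.** The two cases (a) match. So do the two cases (b), since $n=o(d^2)$ in (ii)(b). For equal blocks at the threshold, the condition on $n$ in (ii)(b) says that $k$ exceeds $\sqrt d$ by a logarithmic factor.

**2.** Here is some intuition for the constants. The positive semidefinite cone can accommodate about $d^2/4$ generic linear equations [1], and random inequalities cost half as much as equations [5]. This suggests $d^2/2$. However, the inner products among $k$ unit vectors have average at least $-1/(k-1)$. When $k\gg\sqrt d$, an obtuse block must therefore have most of its inner products far smaller than their natural size $d^{-1/2}$. The inequalities then act as equations.

**3.** When every block is a single row, (i)(b) is the feasibility half of the ellipsoid fitting theorem [6, 10, 12]. That special case is not new.

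**4.** Whether a suitable $M$ exists is invariant under linear changes of variables. The thresholds thus hold for centered Gaussian rows with any nonsingular covariance.

Combining the theorem with (1.2) gives the following guarantee.

**Corollary 2.2.** *Let $A$ be a standardized Gaussian matrix with $d\log^{C_0}d\le n\le d^2/16$. Split its rows evenly into $m=\lceil8n^2/d^2\rceil$ blocks. With high probability there is a matrix $M$ such that, for every feasible $b$ and every $x_0$, Algorithm 1 satisfies*
$$\mathbb E\operatorname{dist}(x_j,S)^2\le200\Big(1-\frac1{400\,mL^2}\Big)^j\operatorname{dist}(x_0,S)^2.$$

*Proof.* We have $N+n\le n^2/(2m)+n\le d^2/8$, so (i)(b) provides $M$ with $\kappa(M)\le200$. The system in $y$, once standardized, has Hoffman constant at most $\sqrt{\kappa(M)}\,L$. Apply (1.2) to it. Returning to $x$ costs a factor $\kappa(M)$. ∎

### 2.1. Preliminaries

Constants $C,c>0$ may depend on $\varepsilon$. We write $f\lesssim g$ if $f\le C(\log d)^pg$ for an absolute exponent $p$ that does not depend on $C_0$. Put
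$$\theta=(\log d)^{-C_0/5},$$
so that $k\le\theta^5d$ always, and $k\le\theta^5\sqrt d$ in the cases (a). Only finitely many exponents $p$ occur. We take $C_0$ so large that every quantity that is $\lesssim\theta^{1/6}$ is $o(1/\log d)$. Throughout, $d$ is large.

We use the following standard facts.

**(T1) Hanson–Wright inequality, combined with a net** [20]. Let $B$ be a $p\times q$ Gaussian matrix and $V$ a fixed symmetric $p\times p$ matrix. With probability at least $1-2e^{-u}$,
$$\|B^\top VB-\operatorname{tr}(V)I\|\le C\big(\|V\|_F\sqrt{q+u}+\|V\|(q+u)\big).$$

**(T2) Maurey–Pisier inequality** [16]. If $f$ is a locally Lipschitz function of a standard Gaussian vector and $p\ge2$, then
$$\|f-\mathbb Ef\|_{L^p}\le C\sqrt p\,\big\|\,\|\nabla f\|_2\big\|_{L^p}.$$
By Markov's inequality, $|f-\mathbb Ef|$ exceeds $e$ times this bound with probability at most $e^{-p}$.

**(T3) Gordon's inequality** [7]. Let $u,v$ range over compact subsets of Euclidean spaces, and let $h(u,v)$ be continuous. Let $Z(u,v)$ be a centered Gaussian process with covariance $\langle u,u'\rangle\langle v,v'\rangle$. For independent standard Gaussians $\xi,g,g'$,
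$$\mathbb E\min_u\max_v\big(Z+\xi\|u\|_2\|v\|_2+h\big)\ge\mathbb E\min_u\max_v\big(\|u\|_2\langle g,v\rangle+\|v\|_2\langle g',u\rangle+h\big).$$

**(T4) Matrix moment inequality** [19, Theorem I]. For independent symmetric $d\times d$ random matrices $Z_\tau$,
$$\mathbb E\Big\|\sum_\tau(Z_\tau-\mathbb EZ_\tau)\Big\|\lesssim\Big\|\sum_\tau\mathbb EZ_\tau^2\Big\|^{1/2}+\big(\mathbb E\max_\tau\|Z_\tau\|^2\big)^{1/2}.$$

Except in case (i)(b), we delete the blocks that consist of a single row. In part (ii) we also delete blocks until $N\le d^2$. This preserves the hypothesis, because each block contains $o(d^2)$ pairs. We may thus assume that $n\le2d^2$ and $\sum_\tau|\tau|^2\le4d^2$.

Let $\mathbb V$ be the space of symmetric $n\times n$ matrices that are block diagonal with respect to $T$. Let $\mathbb V_0$ be the subspace with zero diagonal. Their dimensions are $N+n$ and $N$. For $W\in\mathbb V$ and symmetric $M$, define
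$$Q(W)=\frac{A^\top WA-\operatorname{tr}(W)I}{\sqrt2},\qquad X(M,W)=\langle Q(W),M\rangle.$$
The process $X$ is centered, with covariance $\langle M,M'\rangle\langle W,W'\rangle$. We compare it with
$$Y(M,W)=\|W\|_F\langle G,M\rangle+\|M\|_F\langle\Gamma,W\rangle.$$
Here $G$ and $\Gamma$ are independent standard Gaussian vectors in the space of symmetric $d\times d$ matrices and in $\mathbb V$, respectively.

We have $\mathbb E\|G_\pm\|_F^2=d(d+1)/4$ and $\mathbb E\lambda_{\max}(\pm G)\le\sqrt{2d}$. By (T2), outside an event of probability $O(e^{-\log^2d})$,
$$\|G_\pm\|_F=d/2+O(\log d),\qquad\|G\|\le2\sqrt d.\tag{2.1}$$

The first lemma handles matrices $W$ whose spectrum is spread out.

**Lemma 2.3.** *Let $\mathcal M$ be a nonempty compact set of symmetric matrices with $\|M\|\le1$. Let $\mathcal W\subset\mathbb V$ be a nonempty compact set on which $\|W\|_F\le2d$ and $\|W\|\le\theta\sqrt d$. Let $h(M,W)$ be deterministic, bounded by $d^5$, and $d^5$-Lipschitz. Write $\operatorname{val}$ for either one of $\min_M\max_W$ and $\min_W\max_M$.*

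*If $\operatorname{val}(Y+h)\ge0$ with probability at least $1-d^{-20}$, then with probability at least $1-e^{-\theta d^2}$,*
$$\operatorname{val}(X+h)\ge-\theta^{1/3}d^{5/2}.$$

The second handles matrices of low rank.

**Lemma 2.4.** *Let $d\le\rho\le d^{3/2}$ and $\rho k\le\theta^2d^2$. With high probability, $\|Q(W)\|_*\le3d\|W\|_*$ for all $W\in\mathbb V$, and every $H\in\mathbb V$ of rank at most $\rho$ satisfies*
$$\|Q(H)\|_*\ge c\,d\sqrt{d/\rho}\;\|H\|_*,\qquad|\operatorname{tr}Q(H)|\le\sqrt\theta\,\|Q(H)\|_*.$$

Both are proved in Appendix A.

### 2.2. Proof of Theorem 2.1(i)

Set $\gamma=\varepsilon/100$ and $\mathcal M=\{M:\gamma I\preceq M\preceq I\}$. Define a cone $\mathcal C$ and a rank bound $\rho$ as follows.

- In case (a), $\mathcal C$ is the set of entrywise nonpositive matrices in $\mathbb V_0$, and $\rho=d^{3/2}$.
- In case (b), $\mathcal C=\mathbb V$ and $\rho=d/\theta^3$.

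Lemma 2.4 applies in both cases. We will show that, with high probability,
$$\Psi(W):=\max_{M\in\mathcal M}X(M,W)\ge0\quad\text{for all }W\in\mathcal C.\tag{2.2}$$
The minimax theorem on the unit ball of $\mathcal C$ then gives a single $M\in\mathcal M$ with $X(M,W)\ge0$ for all $W\in\mathcal C$. In case (a) this says that $T$ is $M$-obtuse. In case (b) it says that $A_\tau MA_\tau^\top=\operatorname{tr}(M)I$ for all $\tau$.

**Step 1: Splitting $W$.** Let $W\in\mathcal C$ have $\|W\|_F=1$. In case (a), the *pieces* of $W$ are its diagonal blocks. In case (b), they are the rank-one terms in a spectral decomposition of each block. Call a piece *heavy* if its Frobenius norm exceeds $\theta\sqrt d$. Let $H$ be the sum of the heavy pieces, and let $R=W-H$. Initially $H=0$.

Double $W$ repeatedly, recomputing $H$ and $R$ each time. Stop as soon as $\|R\|_F\ge d/2$ or $\|W\|_F\ge d^2$. At that moment
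$$\|R\|_F\le d,\qquad\|R\|\le\theta\sqrt d,\qquad\|H\|_F\le2d^2,$$
and
$$\|R\|_F\ge d/2\quad\text{or}\quad\|H\|_F\ge d^2/2.\tag{2.3}$$

Just before a piece becomes heavy, it has norm above $\theta\sqrt d/2$ and belongs to a remainder of norm below $d/2$. So each of the $O(\log d)$ doublings creates at most $d/\theta^2$ heavy pieces. In total there are at most $d/\theta^3$ of them.

Let $\Pi$ be the projection onto the coordinates of the heavy blocks in case (a), and onto the heavy eigenvectors in case (b). Then $\Pi\in\mathbb V$ has rank at most $\rho$, and $H=\Pi H\Pi$. Moreover, $R$ belongs to
$$\mathcal W_\Pi=\{R\in\mathcal C:\ R\Pi=0,\ \|R\|_F\le d,\ \|R\|\le\theta\sqrt d\}.$$
Let $\mathcal F$ be the deterministic family of all pairs $(\Pi,H)$ that arise in this way.

**Step 2: A fixed pair $(\Pi,H)\in\mathcal F$.** The matrix $B=Q(H)$ depends only on $\Pi A$. The matrices $Q(R)$, for $R\in\mathcal W_\Pi$, depend only on the independent matrix $(I-\Pi)A$. Condition on $\Pi A$, and suppose that this $H$ satisfies the three inequalities of Lemma 2.4. Then $\|B\|_*\le d^4$.

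We apply Lemma 2.3 on $\mathcal M\times\mathcal W_\Pi$, in the order $\min_R\max_M$, with
$$h(M,R)=\langle B,M\rangle-\tfrac\gamma3\|B\|_*-\gamma d^{3/2}\|R\|_F.$$
To check its hypothesis, let $P$ be the projection onto the positive eigenspace of $B$, and take
$$M_0=\frac{G_+}{4\sqrt d}+\gamma I+\gamma P.$$
The following estimates hold outside an event of probability $O(e^{-\log^2d})$. By (2.1) and (T2), we have $M_0\in\mathcal M$ and
$$\langle G,M_0\rangle=\big(\tfrac1{16}+o(1)\big)d^{3/2},\qquad\|M_0\|_F\le\big(\tfrac18+2\gamma+o(1)\big)\sqrt d.$$

The projection of $-\Gamma$ onto $\mathcal C$ has mean squared norm $N/2$ in case (a), and $N+n$ in case (b). Both are at most $(1-\varepsilon)d^2/4$. Hence, for all $R\in\mathcal C$,
$$\langle\Gamma,R\rangle\ge-\big(\sqrt{1-\varepsilon}+o(1)\big)\tfrac d2\|R\|_F.$$
It follows that
$$Y(M_0,R)\ge\big(\tfrac{\varepsilon}{32}-\gamma-o(1)\big)d^{3/2}\|R\|_F\ge\gamma d^{3/2}\|R\|_F.$$

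By rotation invariance, $\mathbb EG_+=\mu I$ with $0\le\mu\le2\sqrt d$. The function $G\mapsto\langle B,G_+\rangle$ is $\|B\|_F$-Lipschitz. Also $\langle B,P\rangle=(\|B\|_*+\operatorname{tr}B)/2$. Therefore
$$\langle B,M_0\rangle\ge\tfrac\gamma2\|B\|_*-|\operatorname{tr}B|-\frac{C\log d}{\sqrt d}\|B\|_F\ge\tfrac\gamma3\|B\|_*.$$
This verifies the hypothesis.

We also have $\|B\|_*\ge cd^{3/4}\|H\|_F$. So with conditional probability at least $1-e^{-\theta d^2}$,
$$\Psi(H+R)\ge cd^{3/4}\|H\|_F+\gamma d^{3/2}\|R\|_F-\theta^{1/3}d^{5/2}\quad\text{for all }R\in\mathcal W_\Pi.\tag{2.4}$$

**Step 3: All pairs.** A pair in $\mathcal F$ is specified by at most $\rho$ unit vectors, each supported on one block, and as many eigenvalues. So $\mathcal F$ contains a $d^{-5}$-net in the Frobenius norm of size at most
$$\exp(C\rho k\log d)\le\exp(\theta d^2/2).$$
By Lemma 2.4 and a union bound, (2.4) holds with high probability for every pair in the net.

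Now take any $W=H+R$ from Step 1. Choose a pair $(\Pi',H')$ in the net close to $(\Pi,H)$, and put $R'=(I-\Pi')R(I-\Pi')$. In case (a) we must have $\Pi'=\Pi$, so $R'=R$. In both cases $R'\in\mathcal W_{\Pi'}$ and $\|W-H'-R'\|_F\le3d^{-4}$.

The upper bound in Lemma 2.4 gives $\Psi(W)\ge\Psi(H'+R')-o(1)$. This is positive by (2.3) and (2.4). Since $\Psi$ is positively homogeneous, (2.2) follows. ∎

### 2.3. Proof of Theorem 2.1(ii)

We construct an entrywise nonnegative $W\in\mathbb V_0$ with $Q(W)\succ0$. For every nonzero $M\succeq0$ we then have $\sum_{i,j}W_{ij}\,a_i^\top Ma_j>0$, so $T$ is not $M$-obtuse.

Let $c_*=1/2$ in case (a) and $c_*=1/4$ in case (b). Reserve a set of blocks containing $N_2\in[\varepsilon d^2/20,\ \varepsilon d^2/10]$ pairs. The other blocks contain $N_1\ge(1+\varepsilon/2)c_*d^2$ pairs. Steps 1 and 2 use only these other blocks and their rows.

**Step 1: An approximate certificate.** Let $J$ denote an all-ones matrix. Define an interval $\mathcal I$ and a block diagonal matrix $D$ as follows.

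- In case (a), $\mathcal I=[0,1]$ and $D_\tau=2|\tau|\big((\log d)^2I+J\big)$.
- In case (b), $\mathcal I=[-1,1]$ and $D_\tau=|\tau|(\log d)^2I$.

Then $\operatorname{tr}D\lesssim d^2$ and $\|D\|\le\theta^2d$. Lemma 2.3 therefore applies to the convex sets
$$\mathcal W=\{W\in\mathbb V_0:\ W_{ij}\in\mathcal I,\ W^2\preceq D\},\qquad\mathcal M=\{M:0\preceq M\preceq I\}.$$

For a constant $K$, obtain $W_0\in\mathbb V_0$ by moving each off-diagonal entry of $\Gamma/K$ to the nearest point of $\mathcal I$. A symmetric $s\times s$ matrix with independent, centered, bounded entries has norm at most $C(\sqrt s+t)$ with probability at least $1-4e^{-t^2}$ [20, Section 4.4]. The mean of each block of $W_0$ is $\mu(J-I)$ for some $\mu\in[0,1]$, and $\mu=0$ in case (b). Since $J^2=|\tau|J$, it follows that $W_0\in\mathcal W$ with probability at least $1-d^{-21}$.

By construction, $\langle\Gamma,W_0\rangle\ge K\|W_0\|_F^2$. The quantity $K\|W_0\|_F$ is a $1$-Lipschitz function of $\Gamma$. Its mean square divided by $N_1$ depends only on $K$ and the case, and tends to $1/(4c_*)$ as $K\to\infty$. We can thus fix $K=K(\varepsilon)$ so that
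$$K\|W_0\|_F\ge(1+\varepsilon/8)\,d/2$$
with probability at least $1-d^{-21}$. Put $\gamma=\varepsilon/(40K)$. By (2.1), every $M\succeq0$ then satisfies
$$Y(M,W_0)\ge\|M\|_F\|W_0\|_F\big(K\|W_0\|_F-\|G_-\|_F\big)\ge\gamma d^2\|M\|_F\ge\gamma d^{3/2}\operatorname{tr}M.$$

Define
$$B_W=\gamma d^{3/2}I-Q(W),\qquad\ell(W)=\operatorname{tr}(B_W)_+=\max_{M\in\mathcal M}\langle B_W,M\rangle,$$
and let $W_1$ minimize $\ell$ on $\mathcal W$. Apply Lemma 2.3 in the order $\min_M\max_W$, with $h=-\gamma d^{3/2}\operatorname{tr}M$, and then the minimax theorem. With probability at least $1-e^{-\theta d^2}$,
$$\ell(W_1)\le\theta^{1/3}d^{5/2}.\tag{2.5}$$

**Step 2: The defect has no large eigenvalue.** Put $\Xi=(B_{W_1})_+$. We claim that $\|\Xi\|\lesssim d^{3/2}$ with high probability. First, (T1) shows that with high probability $\|A\|\le Cd$ and
$$\|WA\|^2\le\|A^\top DA\|\lesssim d^2\quad\text{for all }W\in\mathcal W.\tag{2.6}$$

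Fix a unit vector $v$. Put $P=I-vv^\top$ and $\ell_v(W)=\operatorname{tr}(PB_WP)_+$. Then
$$\ell_v(W)+v^\top B_Wv\le\ell(W)\le\ell_v(W)+2\|B_Wv\|_2.$$
The first inequality comes from test matrices of the form $PMP+vv^\top$. The second holds because $\|B_W-PB_WP\|_*\le2\|B_Wv\|_2$.

Let $W^v$ be the minimizer of $\ell_v$ on $\mathcal W$ that has least Frobenius norm. Since $W_1$ and $W^v$ are both minimizers,
$$v^\top B_{W_1}v\le\ell(W_1)-\ell_v(W_1)\le\ell(W^v)-\ell_v(W^v)\le2\|B_{W^v}v\|_2.\tag{2.7}$$

The matrix $W^v$ is a function of $AP$, which is independent of $\xi=Av$. We have
$$A^\top W^vAv=(\xi^\top W^v\xi)\,v+PA^\top W^v\xi.$$
Let $\xi'$ be the projection of $\xi$ onto the row space of $PA^\top W^v$. This space has dimension at most $d$, and the last term above has norm at most $\|W^vA\|\,\|\xi'\|_2$.

Condition on $AP$ and apply (T1) with $u=2d\log d$. Outside an event of probability $4e^{-2d\log d}$,
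$$|\xi^\top W^v\xi|\lesssim d^{3/2},\qquad\|\xi'\|_2\lesssim\sqrt d.$$
Take a union bound over a $d^{-1}$-net of the sphere, of size at most $(3d)^d$. By (2.6) and (2.7), $v^\top B_{W_1}v\lesssim d^{3/2}$ on the net. Since $\|B_{W_1}\|\lesssim d^2$, the bound extends to the whole sphere. This proves the claim.

Combining the claim with (2.5) and $\|\Xi\|_F^2\le\|\Xi\|\operatorname{tr}\Xi$, we get
$$\nu:=\|\Xi\|_F+\sqrt k\,\|\Xi\|\lesssim\theta^{1/6}d^2.\tag{2.8}$$

**Step 3: Removing the defect.** Condition on $\Xi$, which is independent of the reserved blocks. For a reserved block $\tau$, let $V_\tau$ be the off-diagonal part of $A_\tau\Xi A_\tau^\top$, and put $Z_\tau=A_\tau^\top V_\tau A_\tau$. Then $\sum_\tau\mathbb EZ_\tau=2N_2\Xi$.

We have $\|V_\tau\|\le2\|A_\tau\Xi A_\tau^\top-\operatorname{tr}(\Xi)I\|$. So (T1) gives
$$\big(\mathbb E\max_\tau\|Z_\tau\|^2\big)^{1/2}\lesssim d\sqrt k\,\nu\le d^{3/2}\nu.$$

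For a unit vector $x$, the $i$th entry of $V_\tau A_\tau x$ is $\sum_{j\ne i}(a_i^\top\Xi a_j)\langle a_j,x\rangle$. Given $a_i$, its terms are independent, with mean $a_i^\top\Xi x$ and variance at most $2\|\Xi a_i\|_2^2$. The entry therefore has second moment at most
$$|\tau|^2\|\Xi\|^2+2|\tau|\,\|\Xi\|_F^2\le2|\tau|\nu^2.$$
The $L^4$ and $L^2$ norms of a cubic Gaussian polynomial are comparable. By Cauchy–Schwarz,
$$\mathbb E\|Z_\tau x\|_2^2\le\big(\mathbb E\|A_\tau\|^4\big)^{1/2}\big(\mathbb E\|V_\tau A_\tau x\|_2^4\big)^{1/2}\le Cd\,|\tau|^2\nu^2.$$
Hence $\|\sum_\tau\mathbb EZ_\tau^2\|\le Cd^3\nu^2$.

Let $W_2\in\mathbb V_0$ equal $V_\tau/(\sqrt2N_2)$ on each reserved block and zero elsewhere. By (T4) and (2.8),
$$\mathbb E\|Q(W_2)-\Xi\|\lesssim\nu/\sqrt d\lesssim\theta^{1/6}d^{3/2}.$$
Also $Q(W_1)\succeq\gamma d^{3/2}I-\Xi$. Thus, with high probability,
$$Q(W_1+W_2)\succeq(\gamma-o(1))\,d^{3/2}I.\tag{2.9}$$
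By (T1), with high probability the largest modulus $t$ of an entry of $W_2$ satisfies $t\lesssim\|\Xi\|_F/d^2\lesssim\theta^{1/6}$.

**Step 4: Making the entries nonnegative.** Let $E\in\mathbb V_0$ have entry $1$ at every pair of distinct rows that share a block.

In case (a), take $W=W_1+W_2+tE$, which is entrywise nonnegative. By (T1), with high probability
$$\|Q(E)\|\le C(d^{3/2}+dk)\le Cd^{3/2}.$$
Since $t=o(1)$, (2.9) gives $Q(W)\succ0$.

In case (b), take $W=W_1+W_2+E$, which is again entrywise nonnegative. With high probability,
$$\sqrt2\,Q(E)=\sum_{\tau}\Big(\sum_{i\in\tau}a_i\Big)\Big(\sum_{i\in\tau}a_i\Big)^{\!\top}-A^\top A\succeq-\|A\|^2I\succeq-C\theta^5d^{3/2}I,\tag{2.10}$$
because $\|A\|^2\le C(n+d)$. Again (2.9) gives $Q(W)\succ0$. ∎

## 3. A Discussion about Choosing the Partition

Theorem 2.1 concerns a partition chosen without looking at $A$, such as a random one. One might hope to do better by grouping rows that are already close to obtuse. We show that this does not help to first order. Since $\kappa(M)$ enters the convergence rate, we place a mild bound on it.

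Let $m_\star(A)$ be the least number of blocks in a partition that is $M$-obtuse for some $M\succ0$ with $\kappa(M)\le\log d$. Both the partition and $M$ may depend on $A$.

**Theorem 3.1.** *Let $A$ be Gaussian, and put $\omega=(\log d)^{C_0+1}$. In probability,*
$$\frac{m_\star(A)}{(n/d)^2}\longrightarrow\begin{cases}2&\text{if }\ \omega d\le n\le d^{3/2}/\omega,\\[2pt]1&\text{if }\ \omega d^{3/2}\le n\le d^2/\omega.\end{cases}$$

The proof is in Appendix B. Up to logarithms, an ordinary paving needs $n/d$ blocks, and an obtuse paving in the given variables needs $n$. After a well-conditioned change of variables, the number needed is of order $(n/d)^2$.

## 4. Conclusion and Related Work

The block method for inequalities, the notion of an obtuse paving and the rate (1.2) are due to Briskman and Needell [3]. Projections in a general inner product, as in Algorithm 1, are standard for equations [8]. We know of no earlier work that chooses the inner product so as to make a paving obtuse.

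Our results describe how far the obtuseness hypothesis can reach, and we do not claim a faster solver. Finding $M$ is a semidefinite program, although one solution serves every right-hand side. The pseudoinverse-free methods of [21, 22] need no such preparation.

Saunderson, Parrilo and Willsky conjectured that an ellipsoid can be fitted through about $d^2/4$ Gaussian points [17]. Bandeira and Maillard proved an approximate version by comparison with a Gaussian model [2]. The exact threshold was established by Misiakiewicz and Wen [12] and by de la Cerda, Potechin, Tulsiani and Xu [6]; see also Koehler and Sohn [10].

We follow the comparison strategy of [2]. Splitting a dual vector into a head and a diffuse tail, and testing with a shift of $G_+$, both appear in [12]. In our setting the head may consist of eigenvectors that vary continuously inside large blocks, which is the reason for Lemma 2.4. The interpolation behind Lemma 2.3 is that of Chatterjee [4], as extended to functions of Gaussian variables in [14, 15]. Here it applies because the relevant quadratic forms concentrate uniformly over $\exp(O(d^2\log d))$ indices, with no independence between constraints.

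### 4.1. Future Work

Theorem 2.1 does not describe how the threshold passes from $d^2/2$ to $d^2/4$ when the blocks have size near $\sqrt d$. It also does not cover blocks of size proportional to $d$, which would give obtuse pavings with boundedly many blocks when $n=O(d)$. We do not know whether the bound on $\kappa(M)$ can be removed from Theorem 3.1. Finally, the proofs use the Gaussian distribution throughout, and other row distributions remain to be studied.

## Appendix A. Proofs of Lemmas 2.3 and 2.4

*Proof of Lemma 2.3.* Let $Z$ be a centered Gaussian process, independent of $A$, with the same covariance as $X$. We have $|Y+h|\le d^5(1+\|G\|_F+\|\Gamma\|_F)$. The hypothesis and Cauchy–Schwarz thus give $\mathbb E\operatorname{val}(Y+h)\ge-1$. By (T3),
$$\mathbb E\operatorname{val}(Z+h)\ge-1-2d^{3/2}.\tag{A.1}$$

To compare $X$ with $Z$, replace $\mathcal M$ and $\mathcal W$ by $d^{-5}$-nets. Their product has at most $e^\Lambda$ elements, where $\Lambda=Cd^2\log d$. Both $X$ and $Z$ are bilinear forms of expected norm $O(d^2)$, so both expected values change by $O(1)$.

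Index the product of the nets by $\alpha=(p,q)$, where $p$ is the minimizing variable. For $\lambda>0$, put
$$F(x)=-\frac1\lambda\log\sum_p\Big(\sum_qe^{\lambda x_{pq}}\Big)^{-1}.$$
Then $|F(x)-\min_p\max_qx_{pq}|\le\Lambda/\lambda$. The gradient of $F$ is a probability vector, and a second differentiation gives $\sum_{\alpha,\alpha'}|\partial_\alpha\partial_{\alpha'}F|\le4\lambda$.

For $\alpha$ corresponding to $(M,W)$, the variable $X_\alpha$ is a centered quadratic form in $A$, with gradient $\sqrt2\,WAM$. Gaussian integration by parts gives
$$\mathbb E[X_\alpha f(A)]=\tfrac12\mathbb E\langle\nabla X_\alpha,\nabla f\rangle.$$
Consequently, $\varphi(t)=\mathbb EF(\sqrt t\,X+\sqrt{1-t}\,Z+h)$ satisfies
$$\varphi'(t)=\tfrac12\sum_{\alpha,\alpha'}\mathbb E\big[\partial_\alpha\partial_{\alpha'}F\cdot\Delta_{\alpha\alpha'}\big],\qquad\Delta_{\alpha\alpha'}=\langle WAM,W'AM'\rangle-\langle W,W'\rangle\langle M,M'\rangle.$$

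Each $\Delta_{\alpha\alpha'}$ is a centered quadratic form in the entries of $A$. Its matrix is the symmetric part of $WW'\otimes MM'$, which has Frobenius norm at most $2\theta d^2$ and spectral norm at most $\theta^2d$. By (T1) and a union bound,
$$\mathbb E\max_{\alpha,\alpha'}|\Delta_{\alpha\alpha'}|\le C\big(\theta d^2\sqrt\Lambda+\theta^2d\Lambda\big)\lesssim\theta d^3.$$
Taking $\lambda=(\theta d)^{-1/2}$, we obtain
$$\big|\mathbb E\operatorname{val}(X+h)-\mathbb E\operatorname{val}(Z+h)\big|\lesssim\lambda\theta d^3+d^2/\lambda\lesssim\sqrt\theta\,d^{5/2}.\tag{A.2}$$

It remains to show that $f(A)=\operatorname{val}(X+h)$ concentrates. Its gradient has norm at most
$$g(A)=\sqrt2\max_{W\in\mathcal W}\|WA\|_F\le3d\max_\tau\|A_\tau\|.$$
So $\mathbb Eg\le Cd^{3/2}$, and $g$ is $\sqrt d$-Lipschitz. Take $p=\theta d^2$. Applying (T2) to $g$ gives $\|g\|_{L^p}\le Cd^{3/2}$. Applying it to $f$ then gives
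$$|f-\mathbb Ef|\le C\sqrt\theta\,d^{5/2}$$
with probability at least $1-e^{-\theta d^2}$. Together with (A.1), (A.2) and the choice of $C_0$, this proves the lemma. ∎

*Proof of Lemma 2.4.* Put $\delta=\sqrt{d/\rho}$. Then $d^{-1/4}\le\delta\le1$ and $k\le\theta^2\delta^2d$. By (T1), with high probability
$$\max_\tau\|A_\tau A_\tau^\top-dI\|\lesssim\sqrt{kd}\le\theta\delta d.\tag{A.3}$$

Every $H\in\mathbb V$ can be written as $\sum_{l=1}^r\lambda_lv_lv_l^\top$, with orthonormal vectors $v_l$ that are each supported on one block. With $y_l=A^\top v_l$,
$$\sqrt2\,Q(H)=\sum_{l=1}^r\lambda_l(y_ly_l^\top-I).$$
So (A.3) gives $\|Q(H)\|_*\le3d\|H\|_*$ and $|\operatorname{tr}Q(H)|\lesssim\theta\delta d\|H\|_*$. It remains to show that $\|Q(H)\|_*\ge c\delta d$ whenever $r\le\rho$ and $\sum_l|\lambda_l|=1$.

*Rounding.* Discard the terms with $|\lambda_l|<d^{-3}$, and round each remaining $|\lambda_l|$ down to a power of $1-\theta\delta$. This changes $\lambda$ by at most $2\theta\delta$ in $\ell_1$, so it changes $Q(H)$ by at most $6\theta\delta d$ in nuclear norm. Order the terms by decreasing modulus, with positive terms first among ties. Then $|\lambda_l|\le1/l$. The sequence $\lambda$ is determined by the multiplicities of its values, so there are at most $\exp(C\log^2d/(\theta\delta))$ possible sequences.

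*Independent vectors.* Let $z_1,\dots,z_r$ be independent standard Gaussian vectors in $\mathbb R^d$. For $0\le j\le r$, define
$$\Phi_j=\mathbb E_z\Big\|\sum_{l\le j}\lambda_l(y_ly_l^\top-I)+\sum_{l>j}\lambda_l(z_lz_l^\top-I)\Big\|_*.$$
Thus $\Phi_r=\sqrt2\,\|Q(H)\|_*$. To bound $\Phi_0$, put
$$U=\sum_l\lambda_l(z_lz_l^\top-I),\qquad U'=\sum_l\operatorname{sgn}(\lambda_l)(z_lz_l^\top-I).$$
Then $\mathbb E\langle U,U'\rangle=(d^2+d)\sum_l|\lambda_l|\ge d^2/2$. By (T1), $\|U'\|\le C\sqrt{\rho d}=Cd/\delta$ outside an event of probability $2e^{-d}$. By Cauchy–Schwarz, that event contributes $o(1)$ to $\mathbb E\langle U,U'\rangle$. Hence
$$\Phi_0=\mathbb E\|U\|_*\ge c\delta d.\tag{A.4}$$

*Chaining.* We pass from $\Phi_0$ to $\Phi_r$ through the steps $(i,j)=(0,1),(1,2),(2,4),\dots$, truncating the last step at $r$.

Fix $\lambda$, a step $(i,j)$, and the vectors $v_1,\dots,v_j$. Then $y_1,\dots,y_j$ are independent standard Gaussian vectors, and $\Phi_i$ is the conditional mean of $\Phi_j$ given $y_1,\dots,y_i$. Since $|\lambda_l|\le2/j$ for $l>i$, the gradient of $\Phi_j$ in $(y_{i+1},\dots,y_j)$ has norm at most
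$$\frac4j\Big(\sum_{i<l\le j}\|y_l\|_2^2\Big)^{1/2}.$$
Apply (T2) conditionally, with $p=j\theta\delta^2d$. With probability at least $1-e^{-p}$,
$$|\Phi_j-\Phi_i|\le C\sqrt\theta\,\delta d.\tag{A.5}$$

The quantities $\Phi_i$ and $\Phi_j$ do not involve $v_l$ for $l>j$. The admissible tuples $(v_1,\dots,v_j)$ have a $d^{-2}$-net of size $\exp(Cjk\log d)$. On the event (A.3), moving to a nearby tuple of the net changes $\Phi_i$ and $\Phi_j$ by $O(1/d)$. The bounds on $k$ and $\delta$ give
$$Cjk\log d+\frac{C\log^2d}{\theta\delta}\le\frac p2.$$
So with high probability (A.5) holds simultaneously for all rounded sequences, all steps and all tuples.

There are $O(\log d)$ steps. Summing (A.5) and using (A.4), we get
$$\Phi_r\ge(c-C\sqrt\theta\log d)\,\delta d.$$
Undoing the rounding completes the proof. ∎

## Appendix B. Proof of Theorem 3.1

Let $c_*=1/4$ in the first range of $n$ and $c_*=1/2$ in the second. These correspond to cases (b) and (a) of Theorem 2.1. Put $m_0=n^2/(2c_*d^2)$, which tends to infinity, and fix $\varepsilon\in(0,1/2]$.

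*Upper bound.* Split the rows evenly into $m=\lceil(1+\varepsilon)m_0\rceil$ blocks. Then
$$N\le\frac{n^2}{2m}\le\frac{c_*d^2}{1+\varepsilon},\qquad k\le\frac{d^2}n+1,\qquad n=o(d^2).$$
Theorem 2.1(i), applied with $\varepsilon/2$, gives $m_\star(A)\le m$ with high probability.

*Lower bound.* Consider any partition with at most $(1-\varepsilon)m_0$ blocks. Cut its blocks into pieces of size at most $\lceil2n/(\varepsilon m_0)\rceil$. This adds at most $\varepsilon m_0/2$ blocks and preserves $M$-obtuseness. By convexity, the new partition has
$$N\ge\frac{n^2}{2(1-\varepsilon/2)m_0}-\frac n2\ge(1+\varepsilon/4)\,c_*d^2.$$
It therefore satisfies the hypotheses of Theorem 2.1(ii), with $\varepsilon/4$ in place of $\varepsilon$.

For each such partition, (2.5) fails with probability at most $e^{-\theta d^2}$. There are at most $n^n\le e^{\theta d^2/2}$ partitions. So with high probability (2.5) holds for all of them at once.

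In case (a), put $W=W_1$. In case (b), put $W=W_1+E$ and use (2.10), which depends only on $\|A\|$ and so holds for all partitions simultaneously. In both cases $W$ is entrywise nonnegative and supported on pairs that share a block. Every $M$ with $(\log d)^{-1}I\preceq M\preceq I$ then satisfies
$$X(M,W)\ge\gamma d^{3/2}\operatorname{tr}M-2\theta^{1/3}d^{5/2}\ge\Big(\frac{\gamma}{\log d}-2\theta^{1/3}\Big)d^{5/2}>0.$$
Hence the partition is not $M$-obtuse for any $M\succ0$ with $\kappa(M)\le\log d$. Thus $m_\star(A)>(1-\varepsilon)m_0$ with high probability. ∎

## References

1. D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp, Living on the edge: phase transitions in convex programs with random data, *Inf. Inference* 3 (2014).
2. A. S. Bandeira and A. Maillard, Exact threshold for approximate ellipsoid fitting of random points, *Electron. J. Probab.* (2025).
3. J. Briskman and D. Needell, Block Kaczmarz method with inequalities, arXiv:1406.7339.
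4. S. Chatterjee, An error bound in the Sudakov–Fernique inequality, preprint (2005).
5. T. M. Cover, Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition, *IEEE Trans. Electron. Comput.* 14 (1965).
6. S. de la Cerda, A. Potechin, M. Tulsiani and J. Xu, Sharp phase transition for ellipsoid fitting, arXiv:2608.12415.
7. Y. Gordon, On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$, *Lecture Notes in Math.* 1317 (1988).
8. R. M. Gower and P. Richtárik, Randomized iterative methods for linear systems, *SIAM J. Matrix Anal. Appl.* 36 (2015).
9. S. Kaczmarz, Angenäherte Auflösung von Systemen linearer Gleichungen, *Bull. Int. Acad. Polon. Sci. Lett. A* (1937).
10. F. Koehler and Y. Sohn, Universality and sharp thresholds for ellipsoid fitting, arXiv:2608.27372.
11. D. Leventhal and A. S. Lewis, Randomized methods for linear constraints: convergence rates and conditioning, *Math. Oper. Res.* 35 (2010).
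12. T. Misiakiewicz and G. G. Wen, The sharp SAT/UNSAT phase transition in random ellipsoid fitting, arXiv:2608.10184.
13. D. Needell and J. A. Tropp, Paved with good intentions: analysis of a randomized block Kaczmarz method, *Linear Algebra Appl.* 441 (2014).
14. I. Nourdin, G. Peccati and F. Viens, Comparison inequalities on Wiener space, *Stochastic Process. Appl.* 124 (2014).
15. G. Peccati and N. Turchi, The discrepancy between min-max statistics of Gaussian and Gaussian-subordinated matrices, arXiv:2109.12137.
16. G. Pisier, Probabilistic methods in the geometry of Banach spaces, *Lecture Notes in Math.* 1206 (1986).
17. J. Saunderson, P. A. Parrilo and A. S. Willsky, Diagonal and low-rank decompositions and fitting ellipsoids to random points, *Proc. IEEE Conf. Decision and Control* (2013).
18. T. Strohmer and R. Vershynin, A randomized Kaczmarz algorithm with exponential convergence, *J. Fourier Anal. Appl.* 15 (2009).
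19. J. A. Tropp, The expected norm of a sum of independent random matrices: an elementary approach, arXiv:1506.04711.
20. R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
21. M. Zhang, J. Haddock and D. Needell, Block matrix and tensor randomized Kaczmarz methods for linear feasibility problems, arXiv:2406.12021.
22. L. Zhu, Y. Lei and J. Xie, A greedy randomized average block projection method for linear feasibility problems, arXiv:2211.10331.
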